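# Lifting Graph Preconditioners to Connection Laplacians of Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that every connection Laplacian is, up to a factor of 9 in condition number, a compression of the vector-valued Laplacian of its graph plus a block diagonal matrix. So every tree, ultrasparsifier or sparsifier that preconditions a graph gives a preconditioner with the same sparsity pattern for every connection on that graph, in every dimension $r$.

We also prove that every connection Laplacian on $n$ vertices has an $\epsilon$-approximation with $O(n/\epsilon^4)$ nonzero blocks, and an $\epsilon$-approximate Cholesky factor with $O(n/\epsilon^7)$ nonzero blocks. The constants do not depend on $r$. These are existence results. The approximations change the connection, and the accurate ones need not be block diagonally dominant. Both freedoms are necessary. Reweighting alone can require $\Omega(n\sqrt r)$ edges for $r\le n^2$. For $r$ as large as $2^{n^2}$, block diagonally dominant approximations of condition number at most $1.7$ can require $\Omega(n^2)$ blocks.

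## 1 Introduction

We show how to lift preconditioners of graph Laplacians to connection Laplacians, in which each of $n$ vertices carries a vector in $\mathbb C^r$ and each edge carries a unitary matrix. Kyng, Lee, Peng, Sachdeva and Spielman [KLPSS16] gave the first nearly linear time solvers for these matrices. They treat $r$ as a constant. They also set aside support theory [BGH+06], because an edge of a connection Laplacian need not be dominated by any multiple of a path between its endpoints.

We ask whether a connection really makes a Laplacian harder to approximate. *If a graph $H$ preconditions a graph $G$, does every connection Laplacian on $G$ have a comparably good preconditioner with the sparsity pattern of $H$?* The answer is yes, and it has two consequences.

1. Support theory extends to connection Laplacians. Low stretch trees, ultrasparsifiers and spectral sparsifiers all carry over at the cost of a factor of 9. The pattern can be chosen before the connection, or even its dimension, is known. To our knowledge this is new already for complex entries with $r=1$.

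2. The number of blocks in a sparsifier or an approximate inverse need not grow with $r$. The best general sparsification bound that we know of is $O(nr/\epsilon^2)$ blocks ([dCSHS16], [KLPSS16, Theorem 3.1]). We obtain $O(n/\epsilon^4)$, which is smaller once $r\gg\epsilon^{-2}$. We also remove the dependence on $r$ from the linear sized approximate inverses of [KLPSS16].

Our constructions solve semidefinite programs. We do not claim that they can be carried out in nearly linear time.

The main idea is to change the connection before approximating the graph. We embed the copies of $\mathbb C^r$ at all vertices isometrically into one common space, and compare vectors there. In that space paths do dominate edges. The change introduces an error, and we choose the embeddings so that a block diagonal matrix smaller than the original matrix pays for it.

Earlier sparsifiers for these matrices keep the connection and reweight the edges. This includes the work of Chung, Zhao and Kempton [CZK14], of Hansen and Ghrist [HG19] on sheaves, and of Fanuel and Bardenet [FB22] on random forests. It also includes the general theorems on sums of positive semidefinite matrices [dCSHS16, BKLM25]. We show that no such method can avoid a factor of $\sqrt r$. The closest relative of our main theorem is a result of Narasimhan and Ramanan [NR61]: a smooth unitary connection on a compact manifold is induced by an embedding into a trivial bundle. Ours is an approximate, spectral version of this for graphs.

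### 1.1 Block DD Matrices and Their Graphs

Our matrices have $r\times r$ complex blocks, indexed by a set $V$ of $n\ge2$ vertices. A *connection Laplacian* is a Hermitian matrix with quadratic form $\sum_{e=(u,v)}w_e\|x_u-Q_ex_v\|^2$, where $w_e>0$ and each $Q_e$ is unitary. As in [KLPSS16], we work with a larger class.

**Definition 1.1.** A Hermitian block matrix $M$ is *block diagonally dominant* (bDD) if $M_{uu}\succeq\sum_{v\ne u}\|M_{uv}\|\,I$ for all $u$. The *graph of $M$* has edge weights $w_{uv}=\|M_{uv}\|$.

We write $L_G$ for the ordinary Laplacian of a weighted graph $G$. A *potential* is a block diagonal positive semidefinite (PSD) matrix. A matrix is *supported on $H$* if its nonzero off-diagonal blocks all lie on edges of $H$. We call $N$ a *$\kappa$-preconditioner* of $M$ if $M\preceq N\preceq\kappa M$, and write $N\approx_\epsilon M$ if $e^{-\epsilon}M\preceq N\preceq e^\epsilon M$. No constant in this paper depends on $r$.

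**Theorem 1.2 (Lifting).** *Let $M$ be a bDD matrix with graph $G$. There are isometries $\Phi_u:\mathbb C^r\to\mathbb C^{nr}$ and a potential $X'$ with the following property. For a graph $H$ on $V$ with weights $h_{uv}$, define $N_H$ by*
$$x^*N_Hx=x^*X'x+\sum_{uv\in H}h_{uv}\|\Phi_ux_u-\Phi_vx_v\|^2 .$$
*Then $\frac23M\preceq N_G\preceq6M$. Every $N_H$ is bDD and supported on $H$. If $L_H$ is a $\kappa$-preconditioner of $L_G$, then $\frac32N_H$ is a $9\kappa$-preconditioner of $M$.*

Applying this to known preconditioners of graphs gives the following.

**Corollary 1.3.** *A connected weighted graph $G$ with $m$ edges has each of the subgraphs below. For every $r$, each supports a bDD $\kappa$-preconditioner of every bDD matrix with graph $G$.*

1. *For any fixed $\kappa>9$, a subgraph with $O(n)$ edges, by [BSS12].*
2. *A spanning tree, with $\kappa=O(m\log n\log\log n)$, by [AN12].*
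3. *For $1\le k\le n$, a subgraph with at most $n-1+k$ edges, with $\kappa=(n/k)\log^{1+o(1)}n$, by [KMST10].*

To bring the condition number close to 1 we must leave the class of bDD matrices. Borrowing the term from [HG19], we call $N$ a *sheaf Laplacian on $H$* if it is a sum of PSD matrices, each confined to the rows and columns of one vertex or of the two ends of one edge of $H$.

**Theorem 1.4 (Accurate Lifting).** *Let $0<\epsilon\le1$ and $\eta=\epsilon^2/200$. If $(1-\eta)L_G\preceq L_H\preceq(1+\eta)L_G$, then every bDD matrix with graph $G$ has a $(1+\epsilon)$-preconditioner that is a sheaf Laplacian on $H$. In particular, one subgraph of $G$ with $O(n/\epsilon^4)$ edges serves for all these matrices.*

**Theorem 1.5 (Dimension-Free Cholesky).** *For every bDD matrix $M$ and $0<\epsilon\le1$, there are an ordering of $V$ and a block upper triangular matrix $U$ with $O(n/\epsilon^7)$ nonzero blocks such that $U^*U\approx_\epsilon M$.*

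Suppose that $M$ is nonsingular and has $m$ nonzero blocks. Once $U$ and the inverses of its diagonal blocks are known for $\epsilon=1/2$, preconditioned iteration solves systems in $M$ to accuracy $\delta$ in $O(mr^2\log\delta^{-1})$ operations. This is linear in the size of the blocks of $M$, uniformly in $r$.

The last two theorems show that the features of these statements are forced.

**Theorem 1.6 (Limits of Lifting).**

1. *For every $n$ there is a connection Laplacian with $r\le2^{n^2}$ such that the graph of each of its bDD $\kappa$-preconditioners has at least*
$$\frac{\kappa^{-1}-(2-\sqrt2)}{\sqrt2-1}\binom n2$$
*edges. This is $\Omega(n^2)$ for every fixed $\kappa<1+1/\sqrt2$.*

2. *For arbitrarily small $\eta$ there are graphs with $(1-\eta)L_G\preceq L_H\preceq(1+\eta)L_G$, and a connection Laplacian with graph $G$ and $r=1$, whose $\kappa$-preconditioners supported on $H$ all have $\kappa\ge1+\sqrt{\eta/8}$.*

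A *reweighting* of a bDD matrix multiplies each edge term in (1) below by a nonnegative number.

**Theorem 1.7 (Reweighting).** *Let $0<\epsilon\le1$ and $\lambda=\log(2nr)$. Every bDD matrix $M$ has a reweighting $N\approx_\epsilon M$ with $O(n\sqrt{r\lambda}/\epsilon+n\lambda/\epsilon^2)$ edges. For all $n$ and $r$, there is a connection Laplacian with $\Omega(n\min\{n,\sqrt r\})$ edges whose null space is enlarged by every reweighting that drops an edge.*

Section 2 collects the facts we use, and Section 3 describes the constructions. The appendices contain the remaining proofs.

## 2 Background

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms. For Hermitian matrices, $\langle A,B\rangle=\operatorname{tr}(AB)$. For a *contraction* $K$, meaning $\|K\|\le1$, let
$$E_K(a,b)=\|a\|^2+\|b\|^2-2\operatorname{Re}a^*Kb .$$
Then $\|a-Kb\|^2\le E_K(a,b)\le2\|a\|^2+2\|b\|^2$. A bDD matrix $M$ has the quadratic form
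$$x^*Mx=x^*Xx+\sum_{uv}w_{uv}E_{K_{uv}}(x_u,x_v),\tag{1}$$
where $X$ is a potential and $K_{uv}=-M_{uv}/w_{uv}$. Conversely, every expression of this shape, with arbitrary contractions and with parallel edges allowed, defines a bDD matrix.

**Fact 2.1** (cf. [KLPSS16, Appendices A and B]). *Every contraction is the average of two unitaries. Hence $M=X+M_0$, where $M_0$ is the connection Laplacian of a multigraph that has the same Laplacian as the graph of $M$.*

To see this, write the singular value decomposition as $K=A\cos(\Theta)B^*$ and use $Ae^{\pm i\Theta}B^*$. Reversing an edge of $M_0$ replaces $Q_e$ by $Q_e^*$.

**Fact 2.2.** *For contractions $K$ and $K'$, $\ E_{KK'}(a,c)^{1/2}\le E_K(a,b)^{1/2}+E_{K'}(b,c)^{1/2}$.*

Indeed, let $Q$ and $Q'$ be independent random unitaries with means $K$ and $K'$. Apply Minkowski's inequality to $a-QQ'c=(a-Qb)+Q(b-Q'c)$.

**Fact 2.3** ([BSS12]). *For $0<\eta<1$, every weighted graph $G$ has a reweighted subgraph $H$ with $O(n/\eta^2)$ edges and $(1-\eta)L_G\preceq L_H\preceq(1+\eta)L_G$.*

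For $M\succ0$ and a partition $V=F\cup C$, let $P=-M_{FF}^{-1}M_{FC}$. The Schur complement is $\mathrm{Sc}(M,F)=M_{CC}+M_{CF}P$, and
$$x^*Mx=(x_F-Px_C)^*M_{FF}(x_F-Px_C)+x_C^*\,\mathrm{Sc}(M,F)\,x_C.\tag{2}$$

**Fact 2.4** ([KLPSS16, Lemma B.3]). *Schur complements of bDD matrices are bDD.*

In Theorems 1.4 and 1.5, and in the upper bound of Theorem 1.7, we may assume that $M\succ0$. Otherwise, apply the result to $M+\xi I$, which has the same graph, and let $\xi\to0$. There are finitely many orderings and patterns. The factors, PSD summands and edge weights stay bounded. So a subsequence converges to an object of the required kind.

## 3 Overview of the constructions

### 3.1 Choosing the Isometries

Passing from $\|x_u-Q_ex_v\|$ to $\|\Phi_ux_u-\Phi_vx_v\|$ changes nothing if $\Phi_u=\Phi_vQ_e^*$. In general this cannot hold on all edges. The next lemma says that the failures can be arranged to cost no more than the matrix itself, on every vector at once.

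**Lemma 3.1.** *Let $M_0$ be the connection Laplacian of a multigraph. There are isometries $\Phi_u:\mathbb C^r\to\mathbb C^{nr}$ such that $\Lambda\preceq M_0$, where $\Lambda$ is the potential with blocks*
$$\Lambda_{uu}=\frac12\sum_{e=(u,v)}w_e(\Phi_u-\Phi_vQ_e^*)^*(\Phi_u-\Phi_vQ_e^*).$$
*The sum is over the edges at $u$, oriented away from $u$.*

The isometries come from the semidefinite relaxation of synchronization [Sin11], and $\Lambda$ is its dual solution. The optimality conditions of this program are well known, and are normally used to certify that the relaxation is tight [BBS17, RCBL19]. We do not need it to be tight. The proof is in Appendix A.

*Proof of Theorem 1.2.* Write $M=X+M_0$, apply Lemma 3.1, and set $X'=X+2\Lambda$. Fix $x$. For both orientations $e=(u,v)$ of every edge, let
$$a_e=\sqrt{w_e/2}\;\Phi_v(Q_e^*x_u-x_v),\qquad b_e=\sqrt{w_e/2}\;(\Phi_u-\Phi_vQ_e^*)x_u .$$
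Stack these into vectors $a$ and $b$. Then $\|a\|^2=x^*M_0x$ and $\|b\|^2=x^*\Lambda x\le\|a\|^2$. Since $a_e+b_e=\sqrt{w_e/2}\,(\Phi_ux_u-\Phi_vx_v)$,
$$x^*(N_G-X)x=\|a+b\|^2+2\|b\|^2 .$$
This is at most $6\|a\|^2$. It is at least $\frac23\|a\|^2$, by Cauchy–Schwarz applied to $\|a\|\le\|a+b\|+\|b\|$. Thus $\frac23M\preceq N_G\preceq6M$.

The matrix $N_H$ is bDD because $\|\Phi_ux_u-\Phi_vx_v\|^2=E_{\Phi_u^*\Phi_v}(x_u,x_v)$. Finally, with $\Phi=\operatorname{diag}(\Phi_u)$,
$$N_H=X'+\Phi^*(L_H\otimes I)\Phi .$$
So $L_G\preceq L_H\preceq\kappa L_G$ implies $N_G\preceq N_H\preceq\kappa N_G$. ∎

### 3.2 Accurate Approximations

We prove Theorem 1.4 by convex duality. An obstruction would be a pair of PSD matrices, one of which dominates the other on every edge of $H$ but has smaller energy in $M$. The following lemma rules this out.

**Lemma 3.2.** *Let $\epsilon$, $G$ and $H$ be as in Theorem 1.4, and let $M$ be bDD with graph $G$. Let $Y,Z\succeq0$. Suppose that the principal submatrix of $Y-Z$ on each vertex, and on each edge of $H$, is PSD. Then $\langle M,Z\rangle\le(1+\epsilon)\langle M,Y\rangle$.*

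The hypothesis on $G$ and $H$ concerns ordinary functions on $V$, and says nothing about the unitaries. We therefore encode $Y$ and $Z$ by a matrix-valued function on $V$ that is unaffected by unitary changes of basis at the vertices. The encoding is an indefinite variant of the map $p\mapsto(p^*p)^{1/2}$, which Araki and Yamagami [AY81] proved to be Lipschitz in the Frobenius norm. Appendix B proves the lemma and the theorem.

### 3.3 Dimension-Free Approximate Inverses

Like [KLPSS16], we repeatedly eliminate a large set $F$ whose vertices are weakly connected to one another. Their recursion continues with an accurate bDD sparsifier of the Schur complement. By Theorem 1.6, such a sparsifier may have to be dense. We instead continue with the exact Schur complement, and sparsify only the matrix $P$ of (2).

Let $d_v=\sum_uw_{vu}$. Call $F$ *$\theta$-light* if $\sum_{u\in F}w_{vu}\le\theta d_v$ for all $v\in F$.

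**Lemma 3.3.** *Let $M\succ0$ be bDD, let $F$ be $\frac12$-light, and let $D$ be the block diagonal part of $M_{FF}$. For $0<\delta\le1$ there is a matrix $\widetilde P$ with $O(n/\delta^4)$ nonzero blocks such that*
$$(P-\widetilde P)^*D(P-\widetilde P)\preceq33\,\delta^2\,\mathrm{Sc}(M,F).$$

To prove this, we use random walks to build a bipartite bDD matrix with the same $P$, and apply Theorem 1.4 to it. Appendix C gives the details and derives Theorem 1.5.

### 3.4 Lower Bounds and Reweighting

The bDD condition charges a block for its operator norm, even if the block has only half of full rank. For the first part of Theorem 1.6 we construct, for any pattern, a Gram matrix whose off-diagonal blocks have half rank exactly on that pattern. We use the standard realization of a graph by commuting and anticommuting Pauli matrices. For the second part, we take $H$ to be an orthogonality graph. Both arguments are in Appendix D.

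The upper bound in Theorem 1.7 uses the familiar method of repeated halving by signs (see, for example, [RR20]). The new ingredient is the following lemma, proved in Appendix E. Here $M_e$ denotes the matrix of the term of edge $e$ in (1).

**Lemma 3.4.** *Let $M\succ0$ be bDD with $m\ge4n$ edges, and let $k=\lfloor m/(4n)\rfloor$. At least $m/2$ edges satisfy $M_e\preceq(16/k+4r/k^2)M$.*

## 4 Summary

Up to a factor of 9, a sparsity pattern that preconditions a graph also preconditions every connection on it. How many blocks a sparsifier needs depends on what it may change. At constant accuracy and for $r\le n^2$, reweighting needs $n\sqrt r$ edges in the worst case, up to logarithmic factors. Changing the connection and the potential brings this down to $O(n)$, for any fixed condition number above 9. Sheaf Laplacians achieve $O(n)$ for any fixed condition number above 1.

Three questions remain. The condition number at which bDD sparsifiers become independent of $r$ lies between $1+1/\sqrt2$ and $9$, and we do not know its value. Theorem 1.6 shows that the requirement $\eta=O(\epsilon^2)$ in Theorem 1.4 is sharp, but a specially chosen $H$ might need fewer than $n/\epsilon^4$ edges. Finally, we do not know how to compute the isometries in nearly linear time.

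## A Isometries from Synchronization

*Proof of Lemma 3.1.* Consider the dual pair of semidefinite programs
$$\min\{\langle M_0,\Gamma\rangle:\Gamma\succeq0,\ \Gamma_{uu}=I\text{ for all }u\},$$
$$\max\{\operatorname{tr}\Lambda:\Lambda\preceq M_0,\ \Lambda\text{ Hermitian and block diagonal}\}.$$
They are strictly feasible, at $\Gamma=I$ and $\Lambda=-I$. So both optima are attained, and an optimal pair satisfies $\langle M_0-\Lambda,\Gamma\rangle=0$. As both matrices are PSD, $(M_0-\Lambda)\Gamma=0$.

Factor $\Gamma_{uv}=\Phi_u^*\Phi_v$ with $\Phi_u\in\mathbb C^{nr\times r}$. Each $\Phi_u$ is an isometry because $\Gamma_{uu}=I$. The $(u,u)$ block of the equation $\Lambda\Gamma=M_0\Gamma$ is
$$\Lambda_{uu}=\sum_{e=(u,v)}w_e\,(I-Q_e\Phi_v^*\Phi_u).$$
Since $\Lambda_{uu}$ is Hermitian, it equals the average of this expression and its adjoint. That average is the formula in the lemma. ∎

## B Accurate Lifting

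*Proof of Lemma 3.2.* Adding a small multiple of $I$ to $Y$ preserves the hypothesis, so by continuity we may assume $Y\succ0$. Since $Z_{uu}\preceq Y_{uu}$, every potential $X$ has $\langle X,Z\rangle\le\langle X,Y\rangle$. By Fact 2.1, we may thus assume that $M$ is the connection Laplacian of a multigraph.

**The encoding.** Set $t=\epsilon/4$, $\ \beta=(2+t)/t\le9/\epsilon$, and $W=(1+t)Y-Z$. Let
$$p=\begin{bmatrix}\sqrt{1+t}\,Y^{1/2}&Z^{1/2}\end{bmatrix},\qquad J=\begin{bmatrix}I&0\\0&-I\end{bmatrix},$$
and let $p_u$ be the block row of $p$ at $u$. Then $W_{uv}=p_uJp_v^*$. Define
$$S_u=W_{uu}^{1/2},\qquad a_u=S_u^{-1}p_u,\qquad f_u=p_u^*S_u^{-1}p_u .$$
We have $S_u^2\succeq tY_{uu}\succ0$ and $p_up_u^*\preceq(2+t)Y_{uu}$. Therefore $\|a_u\|^2\le\beta$.

For a Hermitian matrix $f$, let $q(f)=\operatorname{tr}(fJfJ)$ and $f^\pm=(f\pm JfJ)/2$. Then
$$q(f)=\|f^+\|_F^2-\|f^-\|_F^2,\qquad\|f\|_F^2=\|f^+\|_F^2+\|f^-\|_F^2 .$$

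For a pair $u,v$, put $T=S_u^{-1}W_{uv}S_v^{-1}$. Let $[A,B]=\operatorname{tr}(A^*S_uBS_v)$, which is an inner product on $r\times r$ matrices. Since
$$\operatorname{tr}(f_uJf_vJ)=\operatorname{tr}(S_u^{-1}W_{uv}S_v^{-1}W_{vu})=[T,T],$$
and in particular $q(f_u)=\operatorname{tr}S_u^2$, we get
$$q(f_u-f_v)=\operatorname{tr}S_u^2+\operatorname{tr}S_v^2-2[T,T].\tag{3}$$

**Edges of $H$.** If $uv\in H$, the principal submatrix of $W$ on $\{u,v\}$ is PSD, so $T$ is a contraction. Then
$$[T,T]\le\|S_uT\|_F\|TS_v\|_F\le\|S_u\|_F\|S_v\|_F,$$
and (3) gives $q(f_u-f_v)\ge0$. Now apply the hypothesis on $L_G$ and $L_H$ to each coordinate of the functions $u\mapsto f_u^+$ and $u\mapsto f_u^-$. Summing over the edges $e=(u,v)$ of $M$, we obtain
$$\sum_ew_e\,q(f_u-f_v)+\eta\sum_ew_e\|f_u-f_v\|_F^2\ \ge\ \sum_{uv\in H}h_{uv}\,q(f_u-f_v)\ \ge\ 0.\tag{4}$$

**Edges of $M$.** Let $e=(u,v)$ have unitary $Q$. Set $\Delta_e=p_u-Qp_v$ and $\Xi_e=S_uQ-QS_v$. This edge contributes $w_e\omega_e$ to $\langle M,W\rangle$, where
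$$\omega_e=\operatorname{tr}S_u^2+\operatorname{tr}S_v^2-2\operatorname{Re}[Q,T].$$
We have $2\operatorname{Re}[Q,T]\le[T,T]+[Q,Q]$ and $\|\Xi_e\|_F^2=\operatorname{tr}S_u^2+\operatorname{tr}S_v^2-2[Q,Q]$. With (3), these give
$$\omega_e\ge\tfrac12q(f_u-f_v)+\tfrac12\|\Xi_e\|_F^2.\tag{5}$$
Expanding the right-hand side verifies the identity
$$f_u-f_v=a_u^*\Delta_e+\Delta_e^*Qa_v-a_u^*\Xi_ea_v .$$
Hence
$$\|f_u-f_v\|_F^2\le\big(2\sqrt\beta\,\|\Delta_e\|_F+\beta\|\Xi_e\|_F\big)^2\le8\beta\|\Delta_e\|_F^2+2\beta^2\|\Xi_e\|_F^2.\tag{6}$$

**Combining the bounds.** Sum (5) over the edges, and then use (4) and (6):
$$\langle M,W\rangle\ge-4\eta\beta\sum_ew_e\|\Delta_e\|_F^2+\big(\tfrac12-\eta\beta^2\big)\sum_ew_e\|\Xi_e\|_F^2 .$$
Our parameters satisfy $\eta\beta^2\le\frac12$ and $4\eta\beta\le\epsilon/5$. Write $y=\langle M,Y\rangle$ and $z=\langle M,Z\rangle$. The first sum equals $\langle M,pp^*\rangle=(1+t)y+z$. So
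$$(1+t)y-z\ge-\tfrac\epsilon5\big((1+t)y+z\big),$$
and
$$z\le\frac{(1+\epsilon/4)(1+\epsilon/5)}{1-\epsilon/5}\,y\le(1+\epsilon)y.\qquad∎$$

*Proof of Theorem 1.4.* Assume $M\succ0$. The sheaf Laplacians on $H$ form a convex cone, which is closed because PSD summands are bounded by their sum. The $(1+\epsilon)$-preconditioners of $M$ form a compact convex set. Suppose that the two are disjoint. Then some Hermitian $W$ has $\langle W,N\rangle\ge0$ on the cone and $\langle W,N\rangle<0$ on the compact set. By the first condition, the principal submatrices of $W$ on the vertices and on the edges of $H$ are PSD.

Split $M^{1/2}WM^{1/2}=A_+-A_-$ into its positive and negative parts. Let
$$Y=M^{-1/2}A_+M^{-1/2},\qquad Z=M^{-1/2}A_-M^{-1/2},$$
so that $W=Y-Z$. Let $\Pi$ be the projection onto the range of $A_+$. Then $N=M^{1/2}(I+\epsilon\Pi)M^{1/2}$ is a $(1+\epsilon)$-preconditioner of $M$, and
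$$0>\langle W,N\rangle=(1+\epsilon)\langle M,Y\rangle-\langle M,Z\rangle .$$
This contradicts Lemma 3.2. The last sentence of the theorem follows from Fact 2.3. ∎

## C Existence of Dimension-Free Approximate Inverses

We begin with the bipartite matrix mentioned in Section 3.3.

**Lemma C.1.** *In the setting of Lemma 3.3, there is a bDD matrix $M'\preceq33M$ with $M'_{FF}=D$ and $M'_{FC}=-DP$.*

*Proof.* We use the notation of (1). For $v\in F$ we have $D_{vv}=d_vI+X_{vv}$, so $T_v=d_vD_{vv}^{-1}$ is a contraction. Consider the walks $\gamma=(v_0,\dots,v_\ell)$ with $\ell\ge1$, $\ v_0,\dots,v_{\ell-1}\in F$ and $v_\ell\in C$. For each, let
$$c_\gamma=\frac{w_{v_0v_1}\cdots w_{v_{\ell-1}v_\ell}}{d_{v_1}\cdots d_{v_{\ell-1}}},\qquad K_\gamma=K_{v_0v_1}T_{v_1}K_{v_1v_2}\cdots T_{v_{\ell-1}}K_{v_{\ell-1}v_\ell}.$$
From any non-isolated vertex of $F$, the random walk on the graph of $M$ steps into $C$ with probability at least $\frac12$. So the weights $c_\gamma$ of the walks starting at $v$ sum to $d_v$.

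Write $M_{FF}=D-A$. In each block row of $D^{-1}A$ the norms of the blocks sum to at most $\frac12$. Thus $P=-\sum_{j\ge0}(D^{-1}A)^jD^{-1}M_{FC}$. It follows that $(DP)_{vu}$ is the sum of $c_\gamma K_\gamma$ over the walks from $v$ to $u$. Define
$$x^*M'x=\sum_{v\in F}x_v^*X_{vv}x_v+\sum_\gamma c_\gamma E_{K_\gamma}(x_{v_0},x_{v_\ell}).$$
This matrix is bDD and has the required blocks.

It remains to bound $M'$. For $u\in F$ and a neighbor $u'$, let
$$\phi(u,u')=E_{K_{uu'}}(x_u,x_{u'})+E_{T_u}(x_u,x_u).$$
Since $I-T_u\preceq X_{uu}/d_u$, the last term is at most $2x_u^*X_{uu}x_u/d_u$. Therefore
$$\sum_{u\in F}\sum_{u'}w_{uu'}\phi(u,u')\le2x^*Mx.\tag{7}$$
The product $K_\gamma$ has $2\ell-1$ factors. So Fact 2.2 and Cauchy–Schwarz give
$$E_{K_\gamma}(x_{v_0},x_{v_\ell})\le2\ell\sum_{j=0}^{\ell-1}\phi(v_j,v_{j+1}).\tag{8}$$

Fix $j$, $u$ and $u'$, and consider the walks with $(v_j,v_{j+1})=(u,u')$. For these, $c_\gamma$ is $w_{uu'}$ times two probabilities. The first is that a random walk from $u$ follows $v_{j-1},\dots,v_0$. The second is that a random walk from $u'$ follows $v_{j+2},\dots,v_\ell$. The former walk stays in $F$ for $j$ steps with probability at most $2^{-j}$. The latter reaches $C$ in at most 2 steps in expectation. So the sum of $\ell c_\gamma$ over these walks is at most $(j+3)2^{-j}w_{uu'}$.

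As $\sum_{j\ge0}(j+3)2^{-j}=8$, inequalities (7) and (8) bound the sum over $\gamma$ in $x^*M'x$ by $32x^*Mx$. The potential adds at most $x^*Mx$. ∎

*Proof of Lemma 3.3.* Apply Theorem 1.4 to $M'$, using a subgraph of its graph. We get a matrix $N$ with $O(n/\delta^4)$ nonzero blocks and $0\preceq N-M'\preceq\delta M'$. The graph of $M'$ has no edges inside $F$, so $N_{FF}\succeq D$ is block diagonal. Hence $\widetilde P=-N_{FF}^{-1}N_{FC}$ has $O(n/\delta^4)$ nonzero blocks.

Given a vector $y$ on $C$, let $x=(Py,\,y)$ and $z=((P-\widetilde P)y,\,0)$. Then $(M'x)_F=0$ and $(Nx)_F=N_{FF}z_F$. By Cauchy–Schwarz,
$$z^*M'z\le z^*Nz=z^*(N-M')x\le\delta\,(z^*M'z)^{1/2}(x^*M'x)^{1/2}.$$
Using Lemma C.1 and (2), we conclude that
$$z_F^*Dz_F=z^*M'z\le33\delta^2x^*Mx=33\delta^2y^*\mathrm{Sc}(M,F)y.\qquad∎$$

*Proof of Theorem 1.5.* Assume $M\succ0$. Let $k=\lceil4/\epsilon\rceil$ and $\theta=1/k\le\frac14$.

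Every weighted graph has a $\theta$-light set containing at least a $\theta$ fraction of its vertices. To find one, partition the vertices into $k$ possibly empty parts so as to minimize the total weight inside parts. Every part is $\theta$-light, since otherwise moving a vertex would reduce that weight. Take the largest part.

Set $M^{(0)}=M$. Given $M^{(i)}$, choose such a set $F_i$ in its graph, let $C_i$ be its other vertices, and set $M^{(i+1)}=\mathrm{Sc}(M^{(i)},F_i)$. This is bDD by Fact 2.4. Stop when no vertices remain. The matrix $M^{(i)}$ has at most $n(1-\theta)^i$ block rows. Let $D_i$, $P_i$ and $\widetilde P_i$ come from Lemma 3.3 with
$$\delta_i^2=\theta^3(1-\theta)^{i/4}/132 .$$
Since $(1-\theta)^{1/4}\le1-\theta/4$, we have $33\sum_i\delta_i^2\le\theta^2$.

Order the vertices as $F_0,F_1,\dots$, and define block upper triangular matrices $R$ and $U$ by
$$(Rx)_{F_i}=D_i^{1/2}(x_{F_i}-P_ix_{C_i}),\qquad(Ux)_{F_i}=D_i^{1/2}(x_{F_i}-\widetilde P_ix_{C_i}).$$
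Because $F_i$ is $\theta$-light, both matrices $\theta D_i\pm(M^{(i)}_{F_iF_i}-D_i)$ are bDD, and hence PSD. Applying (2) at every level gives
$$(1-\theta)\|Rx\|^2\le x^*Mx\le(1+\theta)\|Rx\|^2 .$$
It also gives $x_{C_i}^*M^{(i+1)}x_{C_i}\le x^*Mx$. So Lemma 3.3 implies $\|Ux-Rx\|^2\le\theta^2x^*Mx$. When $x^*Mx=1$, we therefore have
$$e^{-2\theta}\le(1+\theta)^{-1/2}-\theta\le\|Ux\|\le(1-\theta)^{-1/2}+\theta\le e^{2\theta}.$$
Thus $U^*U\approx_{4\theta}M$, and $4\theta\le\epsilon$. The number of nonzero blocks of $U$ is at most
$$n+\sum_iO\big(n(1-\theta)^i\delta_i^{-4}\big)=O\Big(n\theta^{-6}\sum_i(1-\theta)^{i/2}\Big)=O(n/\epsilon^7).\qquad∎$$

## D Limits of Lifting

### D.1 Block Diagonally Dominant Preconditioners

*Proof of Theorem 1.6, part 1.* First fix a graph $H$ on $\{1,\dots,n\}$ with $\rho\binom n2$ edges. Let $\sigma^x_u$ and $\sigma^z_u$ be the Pauli matrices acting on factor $u$ of $(\mathbb C^2)^{\otimes n}$. Set
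$$g_u=\sigma^x_u\prod_{v<u,\ uv\notin H}\sigma^z_v .$$
These are Hermitian unitaries of trace zero. For $u\ne v$ we have $\operatorname{tr}(g_ug_v)=0$. The two matrices commute if $uv\in H$, and anticommute otherwise.

Let $s=2^{n-1}$, and let $\Psi_u$ be an isometry from $\mathbb C^s$ onto the $+1$ eigenspace of $g_u$. The matrix with blocks $Y_{uv}=\Psi_u^*\Psi_v$ is PSD, has $Y_{uu}=I$, and satisfies
$$Y_{uv}Y_{uv}^*=\tfrac12\Psi_u^*(I+g_v)\Psi_u .$$
If $g_u$ and $g_v$ anticommute, this equals $I/2$, and so $\|Y_{uv}\|_1=s/\sqrt2$. If $uv\in H$, it is a projection of rank $s/2$, and so $\|Y_{uv}\|_1=s/2$.

For each pair, use the polar decomposition to choose a unitary with $\operatorname{tr}(Q_{uv}^*Y_{uv})=\|Y_{uv}\|_1$. Let $M^H$ be the connection Laplacian on the unweighted complete graph with these unitaries. Then
$$\langle M^H,Y\rangle=\tfrac12\big((1-\rho)(2-\sqrt2)+\rho\big)\operatorname{tr}M^H .$$
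If $N$ is bDD and supported on $H$, then
$$\langle N,Y\rangle\ge\operatorname{tr}N-\frac s2\sum_u\sum_{v\ne u}\|N_{uv}\|\ge\tfrac12\operatorname{tr}N .$$
If $N$ is also a $\kappa$-preconditioner of $M^H$, it follows that $\kappa\langle M^H,Y\rangle\ge\frac12\operatorname{tr}M^H$. That is,
$$2-\sqrt2+(\sqrt2-1)\rho\ge\kappa^{-1}.\tag{9}$$

Now take the direct sum of these connections over all graphs $H$, and let $M$ be its connection Laplacian. Its dimension is $r=s\,2^{\binom n2}\le2^{n^2}$. Let $N$ be a bDD $\kappa$-preconditioner of $M$, and let $H$ be its pattern. Restrict every block of $N$ to the summand indexed by $H$. This does not increase the norm of any block. So the result is a bDD $\kappa$-preconditioner of $M^H$ supported on $H$, and (9) applies. ∎

### D.2 The Square Root Loss

*Proof of Theorem 1.6, part 2.* Let $k\ge8$ be a multiple of 4. Let $V$ be the group of vectors in $\{\pm1\}^k$ whose entries have product 1, so $n=2^{k-1}$. Let $G$ be the complete graph with weights $1/n$. Let $H$ join the orthogonal pairs, with equal weights scaled to give weighted degree 1.

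The graph $H$ is a Cayley graph of $V$. Its adjacency eigenvalue on a product of $j$ coordinates is the coefficient of $z^j$ in $(1-z^2)^{k/2}$, divided by $\binom kj$. The nontrivial characters have $0<j<k$. For odd $j$ the eigenvalue is zero. For even $j$ its absolute value is
$$\binom{k/2}{j/2}\Big/\binom kj\le\binom{k/2}{j/2}^{-1}\le\frac2k .$$
So $G$ and $H$ satisfy the hypothesis with $\eta=2/k$.

Let $Y_{uv}=u^Tv/k$. Let $M$ be the connection Laplacian on $G$ in which $Q_{uv}$ is the sign of $Y_{uv}$, taken to be 1 when $Y_{uv}=0$. For independent uniform $u,v\in V$, the number $u^Tv$ is a sum of $k$ signs that are 4-wise independent. Its second moment is $k$ and its fourth is at most $3k^2$. Hölder's inequality gives $\mathbb E|Y_{uv}|\ge1/\sqrt{3k}$. Thus
$$\langle M,Y\rangle=n\big(1-\mathbb E|Y_{uv}|\big)\le n\big(1-1/\sqrt{3k}\big).$$

The matrix $Y$ is PSD, has unit diagonal, and vanishes on the edges of $H$. So a $\kappa$-preconditioner $N$ supported on $H$ satisfies
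$$\kappa\langle M,Y\rangle\ge\langle N,Y\rangle=\operatorname{tr}N\ge\operatorname{tr}M=n-1 .$$
Therefore $\kappa\ge(1-2^{1-k})(1+1/\sqrt{3k})\ge1+1/(2\sqrt k)=1+\sqrt{\eta/8}$. ∎

## E Sparsifying by Reweighting

*Proof of Lemma 3.4.* For each vertex $v$, let $a_v$ be the largest $t$ such that $v$ lies in a subgraph in which every vertex has at least $k$ neighbors and every edge has weight at least $t$. Set $a_v=0$ if there is no such subgraph. Call an edge $uv$ *heavy* if $w_{uv}>\min\{a_u,a_v\}$.

There are fewer than $kn\le m/4$ heavy edges. Otherwise they would contain a subgraph of minimum degree at least $k$, and the lightest edge of that subgraph would not be heavy.

Let $V'=\{v:a_v>0\}$. Each $v\in V'$ has a set $B_v$ of $k$ neighbors $u$ with $w_{vu}\ge a_v$ and $a_u\ge a_v$. Define a block matrix $A$ on $V'$ by
$$A_{vu}=k^{-1}\sqrt{a_v/a_u}\;K_{vu}\qquad(u\in B_v),$$
with all other blocks zero. Then $\|A\|_F^2\le nr/k$, so $A$ has at most $4nr/k$ singular values above $\frac12$. Given $x$, put $y_v=\sqrt{ka_v}\,x_v$ for $v\in V'$. By convexity,
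$$\|y-Ay\|^2\le\sum_{v\in V'}\sum_{u\in B_v}a_v\|x_v-K_{vu}x_u\|^2\le2x^*Mx .$$
Hence $\|y\|^2\le8x^*Mx$ for all $x$ in a subspace $\mathcal S$ of codimension at most $4nr/k$. If $e=uv$ is not heavy and $x\in\mathcal S$, then
$$x^*M_ex\le2w_{uv}\big(\|x_u\|^2+\|x_v\|^2\big)\le\frac2k\|y\|^2\le\frac{16}k\,x^*Mx .$$

Let $\mathcal S'$ be the orthogonal complement of $\mathcal S$ in the inner product defined by $M$. Let $t_e$ be the maximum of $x^*M_ex$ over $x\in\mathcal S'$ with $x^*Mx\le1$. Taking traces in an $M$-orthonormal basis of $\mathcal S'$ gives $\sum_et_e\le\dim\mathcal S'\le4nr/k$. So all but at most $m/4$ edges have $t_e\le16nr/(km)\le4r/k^2$.

At least $m/2$ edges satisfy both bounds. For such an edge, split $x$ into its components in $\mathcal S$ and $\mathcal S'$. The triangle inequality and Cauchy–Schwarz then give $x^*M_ex\le(16/k+4r/k^2)\,x^*Mx$. ∎

*Proof of Theorem 1.7.* We use the tail bound for matrix Rademacher series [Tro12]. It implies that Hermitian $d\times d$ matrices $A_e$ admit signs $s_e$ with
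$$\Big\|\sum_es_eA_e\Big\|\le2\sqrt{\log(2d)}\;\Big\|\sum_eA_e^2\Big\|^{1/2}.$$

Assume $M\succ0$, and apply this to $A_e=M^{-1/2}M_eM^{-1/2}$ for the edges provided by Lemma 3.4. These matrices are PSD and sum to at most $I$, so $\sum_eA_e^2\preceq(16/k+4r/k^2)I$. Negating all signs if necessary, we may assume that at least half are $-1$. Then $M+\sum_es_eM_e$ is a reweighting with at most $3m/4$ edges. It lies between $(1-\zeta)M$ and $(1+\zeta)M$, where
$$\zeta=O\big(\sqrt{n\lambda/m}+n\sqrt{r\lambda}/m\big).$$
Repeat this step while $m>c\,(n\sqrt{r\lambda}/\epsilon+n\lambda/\epsilon^2)$. The values of $m$ decrease geometrically, so for a large absolute constant $c$ the values of $\zeta$ sum to at most $\epsilon/2$. The final matrix is then an $\epsilon$-approximation of $M$.

For the lower bound, let $k\le n$ be the largest integer with $\binom k2\le r$. Take $\lfloor n/k\rfloor$ disjoint unweighted $k$-cliques. Assign orthonormal vectors $b_e\in\mathbb C^r$ to the edges of each clique, and let $Q_e=I-2b_eb_e^*$. Consider the vector that equals $b_e$ on the clique containing $e$ and is zero elsewhere. It has energy 4 on $e$ and energy zero on every other edge. So it enters the null space whenever $e$ is dropped. The number of edges is $\lfloor n/k\rfloor\binom k2=\Omega(n\min\{n,\sqrt r\})$. ∎
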